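# Sharp Capacity of a Linear Associative Memory That Chooses Its Own Associations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear associative memory with Gaussian embeddings in $\mathbb R^d$ can store a prescribed matching between $p$ inputs and $p$ outputs up to $p\log p\sim d^2/2$. We ask how large $p$ can be when any matching will do, so that the memory only has to send distinct inputs to distinct outputs. We prove that this problem has a sharp threshold at $p\sim\frac12d^2\log\log d$. If the weights take $k$ equally spaced values, the threshold is $p\sim d^2\min\{\log k,\frac12\log\log p\}$. Thus a matrix of signs is a minimal perfect hash function of asymptotically optimal size. Extra precision pays in full up to $\sqrt{\log p}$ levels per weight, and brings nothing further at leading order. Above the threshold, we determine the largest fraction of the inputs that can be kept apart. All results concern the model with shared outputs.

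## 1 Introduction

A network that recalls facts does two jobs: it sends different queries to different answers, and it sends each query to the right one. Sometimes only the first job is required, because the pairing is itself learnt. This happens when data are assigned one-to-one to fixed random targets (Bojanowski & Joulin, 2017), or when a layer only has to give each key a private address. How much capacity does this freedom buy, and what limits it?

We study the question for the linear associative memory of Cabannes et al. (2023). A matrix $W\in\mathbb R^{d\times d}$ answers an input $e_\mu$ with the output $u_\rho$ that maximises the score $u_\rho^\top We_\mu$.

Nichani et al. (2024) showed that a Hebbian matrix stores an injective rule on $p$ tokens once $d^2\gtrsim p\operatorname{polylog}p$. Giorlandino et al. (2026a) introduced a *decoupled* variant, in which every input has its own competing outputs, and predicted the threshold $p\log p/d^2=1/2$ by the replica method. Barnfield et al. (2026) proved this threshold for shared outputs. Giorlandino et al. (2026b) treated rank constraints, and Lee et al. (2026) found how many facts survive above the threshold. In all these works, the rule is fixed before the embeddings are drawn.

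In this work, we determine when *at least one* of the $p!$ injective rules can be stored. The results above guarantee this up to $p\sim d^2/(2\log p)$. The true threshold is larger by a factor $\log p\,\log\log p$, and in particular exceeds the number of parameters by an unbounded factor.

The problem is a geometric instance of minimal perfect hashing. Describing a collision-free map from $p$ keys to $p$ slots takes about $p\log_2\mathrm e$ bits, and searching through independent random maps attains this bound (Mehlhorn, 1982; Fredman & Komlós, 1984; see Lehmann et al., 2025). Song & Telatar (2026) study a version that tolerates collisions. Our maps are not independent, since exponentially many of them are generated by the same $2pd$ Gaussian numbers.

There are two main difficulties. For existence, we must control the correlations that the shared outputs create between exponentially many pairs of matrices. For impossibility, we must rule out real matrices that exploit very small differences between scores.

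## 2 Separating inputs with linear associative memories: the original problem and its free variant

Let $e_1,\dots,e_p,u_1,\dots,u_p$ be independent with law $\mathcal N(0,\mathbb I_d)$, and let $E,U$ be the $d\times p$ matrices with these columns. Input $\mu$ *retrieves* output $\rho$ under $W$ if $u_\rho^\top We_\mu>u_\sigma^\top We_\mu$ for all $\sigma\neq\rho$.

**Original Problem (OP).** Given a permutation $f^*$ of $[p]$, find $W$ under which every $\mu$ retrieves $f^*(\mu)$.

**Free Problem (FP).** Find $W$ that solves the original problem for some permutation. Equivalently, find $W$ with $R(W)=p$, where
$$R(W)=\#\{\rho:\ \text{some input retrieves }\rho\text{ under }W\}.$$

We also restrict the precision of the weights. For an integer $k\ge2$, which may depend on $p$, let
$$\mathcal A_k=\{-(k-1),-(k-3),\dots,k-1\},$$
and let $\mathcal A_\infty=\mathbb R$. Write $R_k^\star$ for the maximum of $R(W)$ over $W\in\mathcal A_k^{d\times d}$. Logarithms are natural, and "w.h.p." means with probability tending to one.

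## 3 Storage capacity of linear associative memories in the free problem

### 3.1 The annealed volume of the solution space

Let $\mathcal V$ denote the standard Gaussian measure of a set of solutions. By symmetry, $\mathbb E\mathcal V_{\rm FP}=p!\,\mathbb E\mathcal V_{\rm OP}$. Giorlandino et al. (2026a) found the annealed volume $p^{-p}$ for the decoupled problem, and explained why their computation does not apply to shared outputs. Our estimates show that the value is the same up to a factor $\mathrm e^{o(p)}$ (end of section D). Hence
$$\mathbb E\mathcal V_{\rm FP}=\mathrm e^{-p+o(p)}.\tag{1}$$

**Insights on the Scaling.** The following argument is heuristic. By (1), one must try about $\mathrm e^p$ essentially different matrices to find a solution. When the scores have unit variance, the two largest scores of an input are about $(\log p)^{-1/2}$ apart. Turning $W$ by an angle $\theta$ perturbs each score by about $\theta$. Two matrices should therefore behave alike below the angle $(\log p)^{-1/2}$, and independently above it. The sphere in dimension $d^2$ holds about $(\log p)^{d^2/2}$ points at this separation, while there are only $k^{d^2}$ matrices with $k$ levels. This suggests the load
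$$\beta=\lim_{p\to\infty}\frac{p}{d^2\min\{\log k,\ \frac12\log\log p\}}.\tag{2}$$
We assume throughout that this limit exists in $(0,\infty)$.

### 3.2 Capacity of the Free Problem

**Theorem 1** (Storage Capacity in the Free Problem). *Let $2\le k\le\infty$. If $\beta<1$, then w.h.p. some matrix with entries in $\mathcal A_k$ solves the free problem. If $\beta>1$, then w.h.p. none does.*

The thresholds for real and binary weights are therefore
$$p_c\sim\tfrac12d^2\log\log d\qquad\text{and}\qquad p_c\sim d^2\log2 .$$
With real weights, the free problem needs dimension $\sqrt{2p/\log\log p}$, against $\sqrt{2p\log p}$ for a prescribed rule. With binary weights it needs $\log_2\mathrm e$ bits per input. This matches the perfect hashing bound, with the embeddings playing the role of shared randomness.

To describe larger loads, set $r_0=1-1/\mathrm e$. For $r\in[r_0,1)$, let $x\in(0,1]$ solve $r=(1-\mathrm e^{-x})/x$, and define
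$$I(r)=1+r\log r+(1-r)\log(1-r)-r\log(\mathrm e^x-1)+\log x,\qquad I(1)=1.$$
For $x<1$ we have $I'(r)=-\log(1-(1-x)\mathrm e^x)>0$. Thus $I$ is a continuous increasing bijection from $[r_0,1]$ onto $[0,1]$.

**Theorem 2** (Separated Fraction at Every Load). *For $2\le k\le\infty$,*
$$R_k^\star/p\longrightarrow I^{-1}\big(\min\{1,1/\beta\}\big)\quad\text{in probability}.$$

At twice the capacity, for example, the best matrix still uses about $92\%$ of the outputs. As $\beta$ grows, this fraction decreases to $1-1/\mathrm e$, the value for a single random map.

### 3.3 Insights into the Proof of the Capacity Threshold

The proof shows that the memory behaves like a list of independent random maps, as in the random energy model (Derrida, 1981). Let $\mathcal F_r$ be the set of maps $[p]\to[p]$ with at least $rp$ distinct values, and put $P_r=|\mathcal F_r|/p^p$.

**Lemma 1** (Occupancy). *Fix $r\in[r_0,1]$.*

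1. *$P_r=\mathrm e^{-pI(r)+o(p)}$.*
2. *If the values of $f$ are i.i.d. with any law on $[p]$, then $\mathbb P(f\in\mathcal F_r)\le P_r$.*
3. *If $f$ is uniform, $S\subset[p]$ and $x\in[p]^S$, then $\mathbb P(f\in\mathcal F_r\mid f|_S=x)\le \mathrm e^{|S|}P_r$.*

When there are few levels, part 2 and a union bound give impossibility. For real weights, we show that every successful matrix can be rounded to a short list.

**Proposition 1** (Effective Precision of Real Weights). *Suppose $p\asymp d^2\log\log p$, and fix $\delta>0$. There are a deterministic sequence $\delta_p\to0$ and a deterministic set $\mathcal M$ of at most $(\log p)^{(1/2+o(1))d^2}$ matrices such that the following holds w.h.p. For every real $W$ with $R(W)\ge p/2$, there are $W_1\in\mathcal M$ and $G\subset[p]$, with $|G^c|\le\delta_pp$, for which*
$$\mu\mapsto\arg\max_{\rho\in G}u_\rho^\top W_1e_\mu$$
*takes at least $R(W)-2\delta p$ values. Ties are broken by the smallest index.*

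For existence, we compare the shared outputs with the decoupled model. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Set
$$L=\log p,\quad \eta=p^{-1/8},\quad \kappa=\frac{(\log L)^2}{L},\quad \varepsilon=\mathrm e^{-(\log L)^{3/2}},\quad g=\frac1L,$$
and define $t$ by $p(1-\Phi(t))=\sqrt L$. Note that $\varepsilon$ is smaller than every negative power of $L$, and larger than every negative power of $p$.

For $\|W\|_F=1$, write $s_\rho=u_\rho^\top We$. Define the *label* of $e$ by
$$h_W(e)=\rho\quad\text{if}\quad s_\rho\ge g+\max\{t,\ \max_{\sigma\ne\rho}s_\sigma\},$$
and set $h_W(e)=\bot$ if there is no such $\rho$. With independent standard normal scores, each label in $[p]$ would have probability
$$\nu=\int_{t+g}^\infty\phi(x)\Phi(x-g)^{p-1}dx .$$

Given one or two matrices $W^a$ of unit Frobenius norm, let $Q_{ab}=\operatorname{Tr}(W^aW^{b\top})$. Call $G\subset[p]$ *clean* for them if
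$$|u_\rho^\top W^aW^{b\top}u_\sigma-Q_{ab}\delta_{\rho\sigma}|\le\eta\qquad\text{for all }a,b\text{ and all }\rho,\sigma\in G.\tag{3}$$
Call $W$ *regular* if $[p]$ is clean for $W$ alone.

**Lemma 2** (Decoupling at Fixed Outputs). *We have $p\nu\le1$ and $p\nu\to1$. Fix the outputs, in any dimension, and let $e$ be standard Gaussian. The following estimates hold uniformly for large $p$.*

1. *If $W$ is regular, then $|\mathbb P(h_W(e)=\rho)-\nu|\le p^{-1-1/9}$ for every $\rho\in[p]$.*
2. *Suppose $W,W'$ are regular, $|\operatorname{Tr}(WW'^\top)|\le1-\kappa$, and the pair has a clean set $G$ with $|G^c|\le2\eta p$. Then*
$$\sum_{\rho,\sigma\in[p]}\big(\mathbb P(h_W(e)=\rho,\ h_{W'}(e)=\sigma)-\nu^2\big)_+=o(\varepsilon).$$

A second moment computation then gives success with probability $\mathrm e^{-O(\varepsilon p)}$. Concentration turns this into near-success w.h.p., a device due to Frieze (1990). We correct the remaining errors on a few reserved coordinates, following the repair method of Barnfield et al. (2026), which has a precursor in Kim & Roche (1998).

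Lemma 1 is proved in section A, and Proposition 1 and the upper bounds in section B. The lower bounds are proved in section C, and Lemma 2 in section D.

## 4 Concluding perspectives

We determined the capacity of a linear associative memory that may choose its rule, at every weight precision. A prescribed rule contains about $p\log p$ nats, so at the known threshold each real weight carries half a nat. In the free problem each real weight is worth $\frac12\log\log p$ nats, an amount set by the spacing of the largest scores. This quantity grows so slowly that lower-order terms will matter at any practical size.

Our existence proof gives no efficient algorithm. The constant $\frac12\log\log p$ resembles the complexity $\frac12\log(n-1)$ of the spherical $n$-spin glass (Auffinger et al., 2013), with $n$ of order $\log p$. This analogy suggests that efficient algorithms may stop at $p=O(d^2)$. We leave that question open.

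## A Classical Tools

Positive constants $c,C$ depend at most on the limiting load, and $p$ is always large. We write $\|\cdot\|$ for Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. By (2), $cd^2\le p\le Cd^2\log L$.

We use standard Gaussian concentration and norm bounds, together with two inequalities (Vershynin, 2018).

- **Hanson–Wright.** For a standard Gaussian vector $x$,
$$\mathbb P(|x^\top Mx-\operatorname{Tr}M|>s)\le2\exp\big(-c\min\{s^2/\|M\|_F^2,\ s/\|M\|\}\big).$$
- **Bounded differences.** Suppose a function of $p$ independent variables changes by at most one when one variable changes. Then each of its tails at distance $s$ from the mean has probability at most $\mathrm e^{-2s^2/p}$.

We also use *randomised rounding* (Raghavan & Thompson, 1987). Each entry of a matrix is moved independently to one of its two neighbours in a grid of spacing $h$, preserving its mean. By Hoeffding's lemma, the error $\Xi$ satisfies
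$$\mathbb E\,\mathrm e^{\langle\Xi,M\rangle}\le \mathrm e^{h^2\|M\|_F^2/8}.\tag{4}$$
Positions already on the grid may be omitted from $\|M\|_F$. Given $p^2$ matrices $M$, a union bound shows that some outcome satisfies
$$|\langle\Xi,M\rangle|\le2h\sqrt L\,\|M\|_F\quad\text{for all of them}.\tag{5}$$

### A.1 Occupancy Estimates (Proof of Lemma 1)

Part 1 is classical (Kamath et al., 1995). For $r=1$ it is Stirling's formula. In general, the number of maps with exactly $m$ values is $\binom pm p!\,[x^p](\mathrm e^x-1)^m$. For each $x>0$, the coefficient equals $x^{-p}(\mathrm e^x-1)^m$ times the probability that $m$ independent Poisson$(x)$ variables, conditioned to be positive, sum to $p$.

Choose $x$ with $m/p=(1-\mathrm e^{-x})/x$, so that this sum has mean $p$. The probability is at most one. For $m=\lceil rp\rceil$ and $r<1$, it has order $p^{-1/2}$ by the local limit theorem. Stirling's formula and the monotonicity of $I$ give the claim.

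Part 2 is due to Wong & Yue (1973). Replace the probabilities of two values $\rho,\sigma$ by their average. Condition on the set of indices sent into $\{\rho,\sigma\}$ and on all other values; the law of these data is unchanged. The chance that both $\rho$ and $\sigma$ occur is largest when they are equally likely, so $\mathbb P(f\in\mathcal F_r)$ does not decrease. Repeatedly averaging the largest and smallest probabilities converges to the uniform law.

For part 3, put $s=|S|$. The conditional probability depends only on $|x(S)|$, and is nondecreasing in it. It is therefore at most
$$\mathbb P(f\in\mathcal F_r\mid f|_S\text{ is injective})\le\frac{p^sP_r}{p(p-1)\cdots(p-s+1)}\le \mathrm e^sP_r,$$
because the denominator is at least $(p!)^{s/p}\ge(p/\mathrm e)^s$. ∎

## B Upper Bound on the Capacity

Sections B.1–B.4 prove Proposition 1, so there $p\asymp d^2\log L$. For $\theta\le1$, define the grid
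$$\mathcal M_\theta=\{W\in(\theta/d)\mathbb Z^{d\times d}:\ \|W\|_F\le2\}.$$
Comparing volumes gives $|\mathcal M_\theta|\le(C/\theta)^{d^2}$. Put $\omega=\log L$ and $\gamma=\omega^3\sqrt L$. The set in the proposition is $\mathcal M=\mathcal M_{1/\gamma}$. We reach it through the finer grid $\mathcal M_{L^{-2}}$, which has at most $\mathrm e^{Cp}$ elements.

### B.1 Successful Matrices Are Far from Low Rank

The following properties hold w.h.p.

- **(a)** $\|E\|,\|U\|\le2\sqrt p$, and all embeddings have norm at most $2\sqrt d$.
- **(b)** $\max_\rho u_\rho^\top x\ge\frac13\sqrt L\,\|x\|$ for every $x$.
- **(c)** For every unit vector $x$, at most $p/4$ inputs have $|e_\mu^\top x|<1/10$.
- **(d)** For every $S\subset[p]$ and every injection $\pi:S\to[p]$, the matrix $H=\sum_{\mu\in S}u_{\pi(\mu)}e_\mu^\top$ satisfies $\|H\|\le4p$ and $\|H\|_F\le Cp\sqrt L$.

Property (a) is standard. For a fixed unit vector $x$, the event $\max_\rho u_\rho^\top x\le\sqrt L/2$ has probability at most $\exp(-p^{3/4})$. The event that more than $p/4$ inputs have $|e_\mu^\top x|<1/5$ has probability at most $\mathrm e^{-cp}$. A $1/d$-net of the sphere with at most $(3d)^d$ points, together with (a), gives (b) and (c).

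The first bound in (d) follows from (a). Given $U$ as in (a), $\|H\|_F$ is a $2\sqrt p$-Lipschitz function of $E$ with mean at most $2d\sqrt p$. Gaussian concentration and a union bound over at most $(p+1)^p$ pairs $(S,\pi)$ give the second.

Now let $\|W\|_F=1$ and $R(W)\ge p/2$. Choose one input for each retrieved output. This gives a set $S$ of size $R(W)$ and an injection $\pi$ such that each $\mu\in S$ retrieves $\pi(\mu)$.

By (c), $\sum_{\mu\in S}|e_\mu^\top x|\ge p\|x\|/40$ for all $x$. Take $x=W^\top z$ and average over a standard Gaussian $z$. Since $\mathbb E\|W^\top z\|\ge\sqrt{2/\pi}$, we obtain $\sum_{\mu\in S}\|We_\mu\|\ge p/40$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ denote singular values, and put $T_m(W)=(\sum_{i>m}\lambda_i^2)^{1/2}$. The top $m$ singular values of $W$ sum to at most $\sqrt m$. Hence (b) and (d) give
$$\frac{p\sqrt L}{120}\le\sum_{\mu\in S}\max_\rho u_\rho^\top We_\mu=\langle H,W\rangle\le4p\sqrt m+Cp\sqrt L\,T_m(W).$$
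There are thus constants $c_0,c_1>0$ such that
$$T_m(W)\ge2c_1\qquad\text{for }m=\lfloor c_0L\rfloor.\tag{6}$$

### B.2 Separation of the Projected Outputs

Fix $W_0\in\mathcal M_{L^{-2}}$ with $T_m(W_0)\ge c_1$, and set $y_\rho=W_0^\top u_\rho$. For $i>m$, the singular values of $W_0$ satisfy $m\lambda_i^2/4\le1$. For $\rho\ne\sigma$ and $K>0$, Markov's inequality and the concavity of the logarithm give
$$\mathbb P\big(\|y_\rho-y_\sigma\|^2\le1/K\big)\le \mathrm e^m\prod_i(1+4Km\lambda_i^2)^{-1/2}\le\exp\Big(m-\frac{c_1^2m}{8}\log(1+16K)\Big).$$
Fix a constant $K$ that makes this at most $p^{-3}$, and call such a pair *close*.

Disjoint pairs are independent. The probability of finding $n=\lceil p/\sqrt L\rceil$ disjoint close pairs is therefore at most $p^{2n}p^{-3n}\le \mathrm e^{-p\sqrt L}$. W.h.p. this happens for none of the $\mathrm e^{Cp}$ matrices $W_0$.

Delete the endpoints of a maximal family of disjoint close pairs. Also delete every $\rho$ with $\|y_\rho\|>\omega$. There are at most $16p/\omega^2$ of these, since $\sum_\rho\|y_\rho\|^2\le16p$ by (a). The remaining set $G=G(W_0,U)$ satisfies
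$$|G^c|\le\delta_pp,\qquad\|y_\rho\|\le\omega,\qquad\|y_\rho-y_\sigma\|^2>1/K\quad(\rho\ne\sigma\text{ in }G),\tag{7}$$
where $\delta_p=2/\sqrt L+16/\omega^2$.

### B.3 Most Inputs Have a Clear Winner

Condition on $U$. For $\rho\in G$, let $w_\rho(e)$ be proportional to $\exp(\gamma y_\rho^\top e)$, with $\sum_{\rho\in G}w_\rho=1$. Gaussian integration by parts and (7) give
$$\omega\sqrt{2L}\ge\mathbb E\sum_\rho w_\rho\,y_\rho^\top e=\frac\gamma2\,\mathbb E\sum_{\rho,\sigma}w_\rho w_\sigma\|y_\rho-y_\sigma\|^2\ge\frac{\gamma}{2K}\,\mathbb E\big(1-\max_\rho w_\rho\big).$$
The first inequality is the usual bound on an expected Gaussian maximum.

Call $e$ *undecided* for $W_0$ if $\max_\rho w_\rho(e)<1-1/\omega$. By Markov's inequality, this has probability at most $3K/\omega$. More than $\delta p$ inputs are undecided with probability at most $2^p(3K/\omega)^{\delta p}$. Since $\omega\to\infty$, this bound survives a union over $\mathrm e^{Cp}$ matrices. So w.h.p. every $W_0$ considered in section B.2 has at most $\delta p$ undecided inputs.

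### B.4 Rounding Twice (Proof of Proposition 1)

Fix embeddings with all the preceding properties, and take $W,S,\pi$ as in section B.1. By (a) and (5), we can round $W$ to some $W_0\in\mathcal M_{L^{-2}}$ while changing every score by at most $8L^{-3/2}$. Moreover $\|W-W_0\|_F\le L^{-2}$. Since $T_m$ is the distance to the matrices of rank at most $m$, (6) gives $T_m(W_0)\ge c_1$. Let $G=G(W_0,U)$.

Discard from $S$ the undecided inputs and those with $\pi(\mu)\notin G$. At most $(\delta+\delta_p)p$ inputs are lost. For each remaining input, the winner in $G$ under $W_0$ leads by at least $\gamma^{-1}\log(\omega-1)\gg L^{-3/2}$. It is therefore also the winner in $G$ under $W$, and so equals $\pi(\mu)$.

Now round $W_0$ randomly to $W_1\in\mathcal M_{1/\gamma}$. Apply (4) with $h=1/(\gamma d)$ and $M=\gamma(u_\sigma-u_{\pi(\mu)})e_\mu^\top$, whose Frobenius norm is at most $8\gamma d$. For a remaining input $\mu$, the probability that another output in $G$ scores at least as high as $\pi(\mu)$ is at most
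$$\sum_{\sigma\in G\setminus\{\pi(\mu)\}}\frac{w_\sigma(e_\mu)}{w_{\pi(\mu)}(e_\mu)}\,\mathrm e^8\le\frac{\mathrm e^8}{\omega-1}.$$
Some outcome therefore loses only $o(p)$ further inputs. Finally, $|\mathcal M_{1/\gamma}|\le(C\gamma)^{d^2}=L^{(1/2+o(1))d^2}$. ∎

### B.5 Upper Bounds in Theorems 1 and 2

There is nothing to prove when $\beta\le1$. Let $\beta>1$, and fix $r\in(r_0,1)$ with $I(r)>1/\beta$. Given $U$, a matrix and a set of allowed outputs, the winners of the $p$ inputs are i.i.d. By Lemma 1, they take at least $rp$ values with probability at most $P_r$. Passing to subsequences, we have two cases.

If $\log k\le\frac12\log L$, then
$$\mathbb P(R_k^\star\ge rp)\le k^{d^2}P_r=\mathrm e^{p(1/\beta-I(r))+o(p)}\to0.$$

Otherwise Proposition 1 applies, with $|\mathcal M|\le \mathrm e^{p/\beta+o(p)}$. There are $\mathrm e^{o(p)}$ sets $G$ with $|G^c|\le\delta_pp$. Since $R_k^\star\le R_\infty^\star$ and $r>1/2$,
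$$\mathbb P\big(R_k^\star\ge(r+2\delta)p\big)\le o(1)+\mathrm e^{p/\beta+o(p)}P_r\to0.$$
Letting $\delta\downarrow0$ and $r\downarrow I^{-1}(1/\beta)<1$ proves both upper bounds. ∎

## C Second Moment Analysis of the Free Problem

Fix $r\in[r_0,1]$ with $I(r)<1/\beta$. We prove that w.h.p. $R_k^\star\ge rp-o(p)$, and that $R_k^\star=p$ if $r=1$. This completes both theorems.

We may assume $k\le\sqrt L/(\log L)^2$. If $k$ is larger, replace it by the largest integer below this bound with the same parity, using either parity when $k=\infty$. This shrinks the alphabet and leaves (2) unchanged. Thus $d^2\log k=p/\beta+o(p)$.

Reserve $d_1=\lfloor dL^{-4}\rfloor$ coordinates, and put $d_0=d-d_1$. Until section C.4, the embeddings are restricted to their first $d_0$ coordinates.

### C.1 A Code of Matrices

The entries of a uniform $V\in\mathcal A_k^{d_0\times d_0}$ are independent, centred and bounded by $k$, with variance at least $k^2/4$. Hence at least half of these matrices satisfy
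$$kd/3\le\|V\|_F\le kd,\qquad\|V\|\le Ck\sqrt d.\tag{8}$$

Say that two such matrices *conflict* if $|\langle V,V'\rangle|>(1-\kappa)\|V\|_F\|V'\|_F$. In that case $V'$ lies within distance $\sqrt{2\kappa}\,kd\le2d/\log L$ of the segment $\{sV/\|V\|_F:|s|\le kd\}$. This neighbourhood is covered by $O(kd)$ balls of radius $o(d)$.

Two integer points in one such ball differ by an integer vector of $\ell_1$ norm $o(d^2)$, because the $\ell_1$ norm of an integer vector is at most its squared Euclidean norm. There are $\mathrm e^{o(d^2)}$ such vectors. So each $V$ conflicts with at most $\mathrm e^{o(d^2)}$ others.

Select non-conflicting matrices greedily, and normalise them as $W=V/\|V\|_F$. We obtain a deterministic set $\mathcal C$ with
$$|\mathcal C|=\mathrm e^{p/\beta+o(p)},\qquad\|W\|\le C/\sqrt d,\qquad|\langle W,W'\rangle|\le1-\kappa\quad(W\ne W').$$

### C.2 Conditioning on the Outputs and on a Pool of Inputs

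For $W,W'\in\mathcal C$, possibly equal, we have $\|WW'^\top\|\le C/d$ and $\|WW'^\top\|_F^2\le C/d$. By Hanson–Wright, each inequality in (3) fails with probability at most $2\mathrm e^{-c\eta^2d}$. In particular, each $W\in\mathcal C$ is regular with probability $1-o(1)$.

For a pair $W\neq W'$, call a set $\{\rho,\sigma\}$ of size one or two *defective* if it is not clean. The probability of finding $\lceil\eta p\rceil$ disjoint defective sets is at most
$$\big(Cp^2\mathrm e^{-c\eta^2d}\big)^{\eta p}\le\exp(-p^{1+1/9}).$$
There are only $\mathrm e^{O(p)}$ pairs. Deleting a maximal disjoint family of defective sets shows that w.h.p. every pair has a clean set with $|G^c|\le2\eta p$.

The repair step will need bounded scores. To ensure this, draw a pool of $p^{10}$ independent standard Gaussian vectors, and sample the inputs uniformly from it with replacement. The sampled indices are distinct w.h.p. Conditionally on that event, the inputs are i.i.d. Gaussian and independent of $U$. It therefore suffices to work in this model.

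Let $\hat{\mathbb P}$ denote sampling from the pool, with $U$ and the pool fixed. By Hoeffding's inequality, each probability in Lemma 2 differs from its $\hat{\mathbb P}$ version by at most $p^{-4}$, except with probability $2\mathrm e^{-2p^2}$. W.h.p. this holds for all labels and all pairs in $\mathcal C$ at once.

For a regular $W$, every score has variance at most $1+\eta$. All its scores on the pool thus lie in $[-6\sqrt L,6\sqrt L]$, except with probability at most $2p^{11}p^{-17}$. Let $\mathcal C'$ consist of the regular matrices in $\mathcal C$ with this property. Markov's inequality gives $|\mathcal C'|\ge|\mathcal C|/2$ w.h.p.

Fix outputs and a pool with all these properties. By Lemma 2, for distinct $W,W'\in\mathcal C'$,
$$|\hat{\mathbb P}(h_W=\rho)-\nu|\le\varepsilon\nu,\qquad\sum_{\rho,\sigma\in[p]}\big(\hat{\mathbb P}(h_W=\rho,\ h_{W'}=\sigma)-\nu^2\big)_+\le\varepsilon.\tag{9}$$

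### C.3 The Two Moments

Let $A_W$ be the event that the map $\mu\mapsto h_W(e_\mu)$ avoids $\bot$ and belongs to $\mathcal F_r$. Put $Z=(p\nu)^pP_r=\mathrm e^{-pI(r)+o(p)}$. By (9),
$$(1-\varepsilon)^pZ\le\hat{\mathbb P}(A_W)\le(1+\varepsilon)^pZ.$$

On $[p]^2$, the law of $(h_W,h_{W'})$ is bounded by $(p\nu)^2$ times the uniform law, plus a nonnegative measure $\xi$ of mass at most $\varepsilon$. Expand the $p$-fold product according to the set $S$ of inputs that carry $\xi$. Outside $S$, the two maps are independent and uniform. Whatever their values on $S$, Lemma 1(3) bounds the chance that both belong to $\mathcal F_r$ by $\mathrm e^{2|S|}P_r^2$. Consequently
$$\hat{\mathbb P}(A_W\cap A_{W'})\le\big((p\nu)^2+\mathrm e^2\varepsilon\big)^pP_r^2\le \mathrm e^{8\varepsilon p}Z^2.$$

Let $n=|\mathcal C'|$ and $A=\bigcup_{W\in\mathcal C'}A_W$. Since $I(r)<1/\beta$, we have $nZ\ge1$. By Cauchy–Schwarz,
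$$\hat{\mathbb P}(A)\ge\frac{(1-\varepsilon)^{2p}n^2Z^2}{\mathrm e^{\varepsilon p}nZ+\mathrm e^{8\varepsilon p}n^2Z^2}\ge \mathrm e^{-11\varepsilon p}.$$

Let $\Delta$ be the least number of inputs that must be replaced by pool elements for $A$ to occur. Bounded differences gives $\hat{\mathbb P}(A)\le\exp(-2(\hat{\mathbb E}\Delta)^2/p)$, so $\hat{\mathbb E}\Delta\le p\sqrt{11\varepsilon/2}$. As $\varepsilon p\to\infty$, a second application gives $\Delta\le3p\sqrt\varepsilon$ w.h.p.

We now return to Gaussian inputs. We have shown that w.h.p. there are $W\in\mathcal C$, a map $\pi\in\mathcal F_r$ and a set $B\subset[p]$ such that
$$|B|\le3p\sqrt\varepsilon,\qquad h_W(e_\mu)=\pi(\mu)\ \text{ for }\mu\notin B,\qquad\max_{\mu,\rho}|u_\rho^\top We_\mu|\le6\sqrt L.\tag{10}$$
Choose them as functions of the first $d_0$ coordinates only.

### C.4 Repair and Return to the Alphabet

Let $e'_\mu,u'_\rho\in\mathbb R^{d_1}$ be the reserved coordinates. They are independent of $(W,\pi,B)$. If $r<1$, set $Y=0$. If $r=1$, then $\pi$ is a permutation, and we set
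$$Y=\frac{13\sqrt L}{d_1^2}\sum_{j\in B}u'_{\pi(j)}e_j'^\top.$$

In the second case, we claim that w.h.p., uniformly in $\mu$ and $\rho$,
$$u_\rho'^\top Ye'_\mu=13\sqrt L\;\mathbb 1\{\mu\in B,\ \rho=\pi(\mu)\}+o(g),\qquad\max_{i,j}|Y_{ij}|=o(1/d).\tag{11}$$
Indeed, w.h.p. the Gram matrices of the $u'_\rho/\sqrt{d_1}$ and of the $e'_\mu/\sqrt{d_1}$ are entrywise within $C\sqrt{L/d_1}$ of the identity. The terms $j\in\{\mu,\pi^{-1}(\rho)\}$ then give the main term, up to $O(L/\sqrt{d_1})$.

Given the reserved outputs and $e'_\mu$, the other terms sum to a centred Gaussian of variance at most $CL^2|B|/d_1^2$. W.h.p. all these sums are at most $CL^{3/2}\sqrt{|B|}/d_1$ in absolute value. Likewise, the entries of the reserved outputs are w.h.p. $O(\sqrt L)$, and conditioning on them gives $\max_{i,j}|Y_{ij}|\le CL^{3/2}\sqrt{|B|}/d_1^2$. Finally, $\sqrt{|B|}/d_1\le CL^5\varepsilon^{1/4}$ is smaller than every negative power of $L$. This proves (11).

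Consider the block matrix $\operatorname{diag}(W,Y)$. By (10) and (11), every $\mu\notin B$ retrieves $\pi(\mu)$ with a lead of at least $g-o(g)$. If $r=1$, every $\mu\in B$ does so with a lead of at least $\sqrt L-o(g)$.

Write $W=V/\|V\|_F$ with $V$ as in (8). The entries of $\|V\|_FY$ are $o(k)$, so they lie in $[-(k-1),k-1]$. We can therefore round $\operatorname{diag}(W,Y)$, including its zero blocks, to the alphabet $\mathcal A_k/\|V\|_F$. Its spacing is at most $3/d$, and the block $W$ does not move.

W.h.p. the part of each full matrix $u_\rho e_\mu^\top$ outside that block has Frobenius norm at most $C\sqrt{dd_1}$. By (5), some rounding changes every score by at most
$$C\sqrt{Ld_1/d}\le CL^{-3/2}=o(g).$$
All the leads above stay positive. Multiplying by $\|V\|_F$ gives a matrix with entries in $\mathcal A_k$. It retrieves at least $rp-|B|$ distinct outputs, and all $p$ outputs if $r=1$. ∎

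## D About the Law of the Winners (Proof of Lemma 2)

For independent scores, the $p$ labels are disjoint events of probability $\nu$, so $p\nu\le1$. Conversely,
$$p\nu\ge p\int_t^{2\sqrt L}\phi(x+g)\Phi(x)^{p-1}dx\ge \mathrm e^{-3g\sqrt L}\big(\Phi(2\sqrt L)^p-\Phi(t)^p\big)\to1.$$
Gaussian tail estimates also give $t^2\sim2L$ and $p\,\mathrm e^{-t^2/2}\le CL$.

**Comparison on a few outputs.** We treat two matrices, with overlap $q$. Let $s_\tau,s'_\tau$ be their scores at $\tau\in G$. Write $\mathbb P_{\rm DP}$ for the decoupled law, under which the pairs $(s_\tau,s'_\tau)$ are independent with law $\mathcal N(0,Q)$.

Take $J\subset G$ with $|J|\le L+3$. By (3), the true covariance of the scores in $J$ is within $2|J|\eta$ of $\mathbb I\otimes Q$ in operator norm. The eigenvalues of $Q$ are at least $\kappa\ge1/L$. On the cube $[-L^2,L^2]^{2|J|}$, the two log-densities therefore differ by $O(\eta L^8)$. Both laws give the complement of this cube mass at most $\mathrm e^{-L^4/3}$. So every event $D$ determined by these scores satisfies
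$$|\mathbb P(D)-\mathbb P_{\rm DP}(D)|\le\eta L^9\,\mathbb P_{\rm DP}(D)+\mathrm e^{-L^4/3}.\tag{12}$$

**Inclusion–exclusion.** Fix distinct $\rho,\sigma\in G$. For $\tau\in G\setminus\{\rho,\sigma\}$, define
$$D_0=\{s_\rho\ge t+g,\ s'_\sigma\ge t+g\},\qquad D_\tau=\{s_\tau>s_\rho-g\}\cup\{s'_\tau>s'_\sigma-g\}.$$
The event $\{h_W=\rho,\ h_{W'}=\sigma\}$ is contained in $D_*=D_0\setminus\bigcup_\tau D_\tau$. Let
$$\Sigma_j=\sum_{|J|=j}\mathbb P\Big(D_0\cap\bigcap_{\tau\in J}D_\tau\Big),$$
and let $\Sigma_j^{\rm DP}$ be its decoupled version. On $D_0$, the event $D_\tau$ forces $\max(s_\tau,s'_\tau)>t$. Hence
$$\Sigma_j^{\rm DP}\le\frac L{p^2}\,\frac{(2\sqrt L)^j}{j!}.$$

Put $n=\lceil L\rceil$. By the Bonferroni inequalities, $\mathbb P(D_*)$ is within $\Sigma_n$ of $\sum_{j<n}(-1)^j\Sigma_j$, and similarly under $\mathbb P_{\rm DP}$. Using (12),
$$|\mathbb P(D_*)-\mathbb P_{\rm DP}(D_*)|\le\frac L{p^2}\Big(\eta L^9\mathrm e^{2\sqrt L}+\frac{2(2\sqrt L)^n}{n!}\Big)+(n+1)p^n\mathrm e^{-L^4/3}\le p^{-2-1/9}.\tag{13}$$

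For one regular matrix, take $G=[p]$, $D_0=\{s_\rho\ge t+g\}$ and $D_\tau=\{s_\tau>s_\rho-g\}$. Then $D_*=\{h_W=\rho\}$ and $\mathbb P_{\rm DP}(D_*)=\nu$. The same computation, with prefactor $\sqrt L/p$ in place of $L/p^2$, proves part 1.

**The decoupled probability.** Let $\chi=p\,\mathbb P_{\rm DP}(s_\tau>t,\ s'_\tau>t)$. The sum $s_\tau+s'_\tau$ has variance $2(1+q)$, and $q\le1-\kappa$. Therefore
$$\chi\le p\,\mathrm e^{-t^2/(1+q)}\le CL\,\mathrm e^{-\kappa t^2/4}=o(\varepsilon).$$
For $x,x'\ge t$,
$$\mathbb P_{\rm DP}(s_\tau\le x,\ s'_\tau\le x')\le\Phi(x)\Phi(x')+\chi/p\le\Phi(x)\Phi(x')(1+2\chi/p).$$
Under $\mathbb P_{\rm DP}$, the scores $s_\rho$ and $s'_\sigma$ are independent. Integrating over them gives
$$\mathbb P_{\rm DP}(D_*)\le\nu^2\,\mathrm e^{2\chi}\,\Phi(t)^{-2(|G^c|+1)}\le\nu^2\exp\big(2\chi+O(\eta\sqrt L)\big)=\nu^2(1+o(\varepsilon)).\tag{14}$$

**Conclusion.** By (13) and (14), the terms of part 2 with distinct $\rho,\sigma\in G$ sum to $o(\varepsilon)$. By (12), the terms with $\rho=\sigma\in G$ sum to at most $2\chi+p\,\mathrm e^{-L^4/3}$. By part 1, the terms with an index outside $G$ sum to at most $8\eta$. All three contributions are $o(\varepsilon)$. ∎

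Finally, we verify (1). Lemma 1(2) gives $\mathbb E\mathcal V_{\rm FP}\le p!/p^p$. A normalised Gaussian matrix has operator norm $O(d^{-1/2})$ w.h.p., so it is regular w.h.p. by Hanson–Wright. Lemma 2(1) then gives
$$\mathbb E\mathcal V_{\rm FP}\ge(1-o(1))\,p!\,(\nu-p^{-1-1/9})^p=\mathrm e^{-p+o(p)}.$$
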